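# Straight Flows Reach Only Monotonically Connected Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A straight flow is integrated exactly by one Euler step, and much recent work seeks stochastic processes that induce one. We show that the shape of the target can rule out all such processes, whatever their coupling. If a continuous straight flow sends $\mathbb R^d$ to a bounded set, then any two points of that set are joined inside it by paths that are monotone in some direction, up to an arbitrarily small error. The obstruction persists for flows of small acceleration. It is exact for measures on arcs. It is also exact for planar supports bounded by a smooth Jordan curve, where it singles out Kaplan's close-to-convex domains. For positive densities it becomes an exponential separation: there are smooth unimodal targets that two straight steps generate from a Gaussian with Lipschitz constants polynomial in $d$, while any single straight step has Lipschitz constant at least $e^d$.

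## 1 Introduction

Stochastic interpolants, flow matching and rectified flows [ABV23, LCB+22, LGL22] share one construction. A process $(X_t)_{t\in[0,1]}$ connects a source $\mu_0$ to a target $\mu_1$. Samples are then drawn by following the flow $\phi_t$ of the velocity $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. Integration is cheapest when the flow is *straight*,

$$\phi_t(x)=(1-t)x+t\,T(x),$$

because the sampler is then the single map $T=\mathrm{id}+v_0$.

Tsimpos and Marzouk [TM25] asked which processes have this property. They derived the balance law

$$\rho_t\,D_tv_t=\rho_t\,a_t-\nabla\cdot(\rho_t\Pi_t). \tag{1}$$

Here $\rho_t$ is the density, $D_t$ the material derivative, $a_t$ the conditional acceleration and $\Pi_t$ the conditional velocity covariance. They proposed designing processes for which the right side vanishes.

Optimal transport gives a straight flow defined almost everywhere [McC97], but its velocity $v_0$ can be discontinuous. Straight flows form a much larger class, so one may hope that a better process restores regularity whenever topology allows it. We examine that hope.

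> *Which targets can be reached by a regular straight flow, when the process and the coupling are unrestricted?*

Earlier obstructions restrict the process, restrict the map, or have nothing to do with straightness.

- Tsimpos, Sharp and Marzouk [TSM26] exclude targets with separated modes when the endpoints are independent. Pham et al. [PRRS26] show that two-step rectified flow can fail to be straight.
- The range of a continuous monotone operator on $\mathbb R^d$ has convex closure [Min61], and optimal maps onto non-convex domains can be discontinuous [Caf92, CJL+15]. Straight maps need not be monotone operators.
- The Lipschitz bounds of [CCDD20, SDDD22] come from a topological mismatch or from separated modes. They apply equally to curved flows.

On the positive side, Marzouk, Ren and Zech [MRZ25] construct smooth straight flows between smooth positive densities on convex domains.

**Contributions.**

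1. *A geometric law for all straight flows.* A bounded range must be monotonically connected (Theorem 1). Supports that violate the condition force a positive minimum acceleration (Corollary 2).
2. *Two exact characterizations.* The condition is also sufficient for arcs in any dimension (Theorem 3) and for planar supports bounded by a smooth Jordan curve (Theorem 4).
3. *An exponential cost of straightness.* One straight step can be exponentially worse conditioned than two, for a smooth unimodal target (Theorem 5). Adding $o(d/\log d)$ noise coordinates does not in general make one step well conditioned (Proposition 6).

**Scope and implications.** Our obstructions use only continuity, a bound on the acceleration, and the fact that trajectories do not meet. They therefore apply to every interpolant, coupling and rectification scheme that produces a continuous flow.

## 2 Main results

### 2.1 Preliminaries

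Standard notation is collected in Section A.1. We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$.

A *flow* on $D\subset\mathbb R^d$ is a continuous map $\phi:[0,1]\times D\to\mathbb R^d$ such that $\phi_0=\mathrm{id}$ and $\phi_t$ is injective for every $t<1$. We always write $T=\phi_1$. This map need not be injective, so singular targets are allowed. The flow *carries* $\mu_0$ to $\mu_1$ if $T_\sharp\mu_0=\mu_1$.

The flow has *acceleration at most $A$* if each trajectory $t\mapsto\phi_t(x)$ has an $A$-Lipschitz derivative. For the flow of a regular process, (1) shows that this is a uniform bound on $a_t-\rho_t^{-1}\nabla\cdot(\rho_t\Pi_t)$. Straight flows are the case $A=0$. A *straight map* is the terminal map of a straight flow on $\mathbb R^d$.

For a continuous path $\alpha:[0,1]\to\mathbb R^d$ and a unit vector $\ell$, set

$$\operatorname{drop}_\ell(\alpha)=\max_{s\le t}\ \ell\cdot\big(\alpha(s)-\alpha(t)\big).$$

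This vanishes exactly when $\ell\cdot\alpha$ is nondecreasing. For $p,q\in S\subset\mathbb R^d$, define the *backtracking*

$$\beta_S(p,q)=\inf\big\{\operatorname{drop}_\ell(\alpha):\ |\ell|=1,\ \alpha\text{ a path in }S\text{ from }p\text{ to }q\big\}.$$

We call $S$ *monotonically connected* if $\beta_S\equiv0$. The direction $\ell$ may depend on the pair. Paths that are monotone in a free direction also appear in motion planning [ACM89].

Supports are closed sets, so we need a version that is stable under small perturbations. Let $K^\delta$ be the open $\delta$-neighborhood of $K$. A compact set $K$ is *curled* if $\beta_{K^\delta}(p,q)>0$ for some $p,q\in K$ and some $\delta>0$.

### 2.2 Geometric constraints on arbitrary flows

> **Problem:** Given a source of full support, decide from the shape of $\operatorname{supp}\mu_1$ whether a flow of zero or small acceleration can reach it.

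Our main result is a local inequality.

**Theorem 1.** *Let $\phi$ be a flow on $B=\bar B(x,R)$ with acceleration at most $A$, and let $y\in B$. For every $\varepsilon\in(0,1]$,*

$$\beta_{T(B)}\big(T(x),T(y)\big)\le\Big(\varepsilon+\frac{|x-y|}{R}\Big)\operatorname{diam}T(B)+4\Big(\frac3\varepsilon\Big)^dA. \tag{2}$$

*In particular, the range of every bounded straight map is monotonically connected.*

All proofs are in Appendix A. The idea here is that two particles $u\ne u'$ of a straight flow collide if $u'-u$ is a positive multiple of $T(u)-T(u')$. Take a polygon from $x$ to $y$ whose image backtracks in every direction. The reversed chords of the image then positively span $\mathbb R^d$, so they can be rescaled and laid end to end to form a new polygon from $x$ to $y$. Brouwer's theorem gives a polygon that reproduces itself, and one of its edges contains a colliding pair.

**Corollary 2.** *Let $K\subset\mathbb R^d$ be curled. There are $\delta,A_0>0$, depending only on $K$, with the following properties.*

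1. *Suppose $\mu_0$ has full support and $\operatorname{supp}\mu_1$ is at Hausdorff distance less than $\delta$ from $K$. Then no flow on $\mathbb R^d$ with acceleration at most $A_0$ carries $\mu_0$ to $\mu_1$.*
2. *Let $\nu$ have support $K$. There are $c,\sigma_0,R_0>0$ such that, for $0<\sigma\le\sigma_0$, every flow with acceleration at most $A_0$ carrying $\gamma_d$ to $\nu*\mathcal N(0,\sigma^2I)$ satisfies $\operatorname{Lip}(T|_{\bar B(0,R_0)})\ge e^{c/\sigma^2}$.*

For a curled support, the two terms on the right of (1) therefore cannot balance, even approximately.

### 2.3 Arcs and planar domains

In two settings, being curled is the only obstruction.

**Theorem 3.** *Let $\alpha:[0,1]\to\mathbb R^d$ be continuous and injective, and let $\mu_1$ have support $K=\alpha([0,1])$. The following are equivalent.*

1. *A straight flow carries $\gamma_d$ to $\mu_1$.*
2. *$K$ is not curled.*
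3. *$\ell\cdot\alpha$ is nondecreasing for some unit vector $\ell$.*

*If $d\ge4$ and $\alpha$ is a smooth embedding, a composition of two straight maps always sends $\gamma_d$ to $\mu_1$.*

In the plane, for example, a circular arc can be reached exactly when it is at most a half circle.

**Theorem 4.** *Let $\Omega\subset\mathbb R^2$ be the interior of a smooth Jordan curve. Let $\kappa$ be the curvature of $\partial\Omega$, taken positive for a disc. The following are equivalent.*

1. *A straight flow carries $\gamma_2$ to some measure with support $\bar\Omega$.*
2. *$\bar\Omega$ is not curled.*
3. *$\int_J\kappa\,ds\ge-\pi$ for every arc $J\subset\partial\Omega$.*
4. *Some real-analytic straight map is a diffeomorphism of $\mathbb R^2$ onto $\Omega$.*

Condition 3 describes the *close-to-convex* domains of Kaplan [Kap52]. Passing from continuous optimal maps to all straight maps thus enlarges the reachable domains from convex to close-to-convex, and no further. Thickened spirals, a common benchmark, are excluded.

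Chodosh et al. [CJL+15] showed that a failure of condition 3 makes optimal maps from bounded convex domains discontinuous. Their argument uses the monotonicity of optimal maps.

### 2.4 One step versus two

Smooth positive densities always admit a straight flow, through the Knothe–Rosenblatt map. For them the obstruction shows up in the conditioning.

**Theorem 5.** *There are absolute constants $c\in(0,1)$ and $C$ such that the following holds. For every $d\ge2$ and $0<\sigma\le cd^{-2}$, there is a probability measure $\mu$ on $\mathbb R^d$ whose density is smooth, positive and has one critical point, and such that:*

1. *$\mu=(T^{(2)}\circ T^{(1)})_\sharp\gamma_d$ for two smooth straight diffeomorphisms. Each is $Cd^3$-Lipschitz and has a $(C/\sigma)$-Lipschitz inverse.*
2. *Every flow carrying $\gamma_d$ to $\mu$, with acceleration at most $cd^{-3/2}$ on $D=\bar B(0,4\sqrt d)$, satisfies*
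$$\operatorname{Lip}(T|_D)\ge\exp\Big(\frac{c}{d^3\sigma^2}\Big).$$

With $\sigma=cd^{-2}$, all bounds in part 1 are polynomial in $d$, and the bound in part 2 is at least $e^d$. The target is an anisotropic Gaussian sheared twice. It is a Lipschitz image of $\gamma_d$ uniformly in $\sigma$, so the blow-up comes from the constraint on the acceleration.

Another way to avoid the obstruction is to add coordinates, as in augmented neural ODEs [DDT19, ZGUA20]. If $\mu=g_\sharp\gamma_d$ with $g$ continuous, then $(x,z)\mapsto(g(z),0)$ is a straight map sending $\gamma_{2d}$ to $\mu\otimes\delta_0$. Nearly this many extra coordinates can be necessary.

**Proposition 6.** *For every $d\ge2$ there is a $4d^2$-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ with the following property. If $j\ge1$ and an $L$-Lipschitz straight map sends $\gamma_{d+j}$ to $(g_\sharp\gamma_d)\otimes\delta_0$, then*

$$(1+4\sqrt j\,L)^j\ge2^{d-1}.$$

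A Lipschitz constant polynomial in $d$ thus requires $j\gtrsim d/\log d$.

## 3 Discussion

The balance law of [TM25] describes straightness locally. We have shown that straightness also has a global consequence, which involves only the target. When the support is curled, no continuous straight flow reaches it from a Gaussian. When the target concentrates near a curled set, straight flows may exist but are badly conditioned.

**Limitations.** We treat exact sampling, and we measure acceleration and Lipschitz constants in the uniform norm. Our results do not exclude samplers that misplace a small amount of mass, or flows that are nearly straight only on average. Theorem 4 characterizes supports and does not prescribe the density. In dimension $d\ge3$, we prove a converse only for arcs.

**Open directions.**

- *Higher dimensions.* Find the further conditions that characterize ranges of straight maps when $d\ge3$.
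- *Prescribed densities.* Decide which densities on a close-to-convex domain can be reached.
- *Approximate sampling.* Determine the best error of an $L$-Lipschitz straight map on a curled target.

**Outlook.** A target can have a well-conditioned generator while all of its straight generators are ill conditioned. Exact straightness is therefore a much stronger requirement than fast sampling. Allowing trajectories to turn once can give an exponential gain.

## A Proofs

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\bar B(x,R)$ for a closed ball, and $\mathbb D$ for the open unit disc in $\mathbb C$. All measures are Borel probability measures. We use the following standard facts.

**(F1)** Let $\mathcal K\subset\mathbb R^N$ be nonempty, compact and convex, and let $\Psi:\mathcal K\to\mathbb R^N$ be continuous. By Brouwer's theorem, some $\omega\in\mathcal K$ is the nearest point of $\mathcal K$ to $\Psi(\omega)$. Equivalently,

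$$(\Psi(\omega)-\omega)\cdot(\omega'-\omega)\le0\qquad\text{for all }\omega'\in\mathcal K.$$

If $\mathcal K$ is a product, this holds in each factor.

**(F2)** The convex hull of $W_1,\dots,W_n$ contains $\bar B(0,b)$ if and only if $\max_j\ell\cdot W_j\ge b$ for every unit vector $\ell$.

**(F3)** Take a piecewise linear function on a triangulated ball, and collapse each component of each level set to a point. The quotient, called the Reeb graph, is a finite tree [EH10, Chapter VI].

**(F4)** Let $f$ be holomorphic on $\mathbb D$ with $f'\ne0$. Suppose that, for a continuous branch of the argument,

$$\theta+\arg f'(e^{i\theta}z)-\arg f'(z)>-\pi\qquad(z\in\mathbb D,\ 0<\theta<2\pi).$$

Then there is a conformal map $g$ of $\mathbb D$ onto a convex domain with $\operatorname{Re}(f'/g')>0$ [Kap52]. Every conformal map $g$ onto a convex domain satisfies $\operatorname{Re}(1+zg''/g')>0$.

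**(F5)** If $Z\sim\gamma_k$ with $k\le d$, then $\mathbb P(|Z|\ge r)\le2^{d/2}e^{-r^2/4}$.

### A.2 Proofs

We begin with the collision argument.

**Lemma 7.** *Let $\phi$ be a flow on $B=\bar B(x,R)$ with acceleration at most $A$, and let $y\in B$. Let $h_1,\dots,h_n:B\to\mathbb R$ be continuous, with $h_j(x)<0$ and $h_j(y)>1$. Put*

$$F=\bigcup_jh_j^{-1}(\{0,1\}),\qquad\Delta=\operatorname{diam}T(F).$$

*Let $b>0$. Suppose that for all choices $\xi_j\in h_j^{-1}(0)$, $\xi_j'\in h_j^{-1}(1)$ and all unit vectors $\ell$,*

$$\max_j\ \ell\cdot\big(T(\xi_j)-T(\xi_j')\big)\ge b. \tag{3}$$

*Then $b\le4nA+\Delta|x-y|/R$.*

*Proof.* Suppose the conclusion fails. Set $m=2n-1$ and $\bar\lambda=|x-y|/(b-mA)$. Since $|x-y|\le R$, we have $b-mA>(\Delta+mA)|x-y|/R$. Hence

$$\bar\lambda\,(\Delta+mA)\le R. \tag{4}$$

Define $T_t(u)=u+\int_0^1\dot\phi_{rt}(u)\,dr$. Then

$$\phi_t(u)=(1-t)u+t\,T_t(u),\qquad T_1=T,\qquad|T_t(u)-T_{t'}(u)|\le\tfrac A2|t-t'|. \tag{5}$$

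The first identity shows that $T_t(u)$ is jointly continuous for $t>0$. The last extends joint continuity to $t=0$.

*Step 1: the fixed point.* Let $\mathcal K$ be the compact convex set of all tuples consisting of

- vertices $z_1,\dots,z_{m-1}\in B$;
- pairs $0\le\tau_j\le\tau_j'\le1$, for $j=1,\dots,n$;
- times $t_1,\dots,t_m\in[0,1]$;
- weights $\lambda_1,\dots,\lambda_n\ge0$ with $\sum_j\lambda_j\le\bar\lambda$.

Put $z_0=x$ and $z_m=y$. Let $\Gamma:[0,1]\to B$ run through the polygon $z_0,\dots,z_m$ at constant speed. Its length is at least $|x-y|>0$, and $\Gamma(r)$ is jointly continuous in $r$ and the vertices.

Sort the $2n$ numbers $\tau_j,\tau_j'$ as $r_0\le\dots\le r_m$. Define

$$u_i=\Gamma(r_i),\qquad w_i=T_{t_i}(u_{i-1})-T_{t_i}(u_i).$$

Let $w_{ij}=w_i$ if $[r_{i-1},r_i]\subset[\tau_j,\tau_j']$, and $w_{ij}=0$ otherwise. Let $W_j=\sum_iw_{ij}$.

Each $w_{ij}$ is continuous on $\mathcal K$. Where $r_{i-1}<r_i$, the midpoint of $[r_{i-1},r_i]$ differs from $\tau_j$ and $\tau_j'$. The inclusion holds exactly when this midpoint lies between them, which is a locally constant condition. Where $r_{i-1}=r_i$, we have $w_i=0$, and continuity follows from $|w_{ij}|\le|w_i|$.

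Apply (F1) to the continuous map

$$\begin{aligned}
(\tau_j,\tau_j')&\mapsto\big(\tau_j-h_j(\Gamma(\tau_j)),\ \tau_j'+1-h_j(\Gamma(\tau_j'))\big),\\
\lambda_j&\mapsto\lambda_j+W_j\cdot\Big(y-x-\sum_k\lambda_kW_k\Big),\\
z_i&\mapsto x+\sum_j\lambda_j\sum_{k\le i}w_{kj},\\
t_i&\mapsto t_i+(1-t_i)|u_i-u_{i-1}|-t_i|w_i|.
\end{aligned}$$

From now on, all quantities are evaluated at the resulting point.

*Step 2: the points $u_i$ lie in $F$.* We have $h_j(\Gamma(\tau_j))\le0$. If $\tau_j=0$, this is the assumption on $x$. Otherwise $\tau_j$ can be decreased within $\mathcal K$, and (F1) gives the inequality. In the same way $h_j(\Gamma(\tau_j'))\ge1$.

It follows that $\tau_j<\tau_j'$. So $\tau_j$ can be increased and $\tau_j'$ decreased, and (F1) gives the reverse inequalities. Thus

$$h_j(\Gamma(\tau_j))=0,\qquad h_j(\Gamma(\tau_j'))=1.$$

In particular, every $u_i$ lies in $F$. Also $r_0>0$, because $h_j(x)<0$ for all $j$.

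*Step 3: the edges point along the $w_i$.* By (5), $w_i$ is within $A$ of $T(u_{i-1})-T(u_i)$. For fixed $j$, the indices $i$ with $[r_{i-1},r_i]\subset[\tau_j,\tau_j']$ are consecutive. Telescoping gives

$$\big|W_j-\big(T(\Gamma(\tau_j))-T(\Gamma(\tau_j'))\big)\big|\le mA,\qquad\Big|\sum_{k\le i}w_{kj}\Big|\le\Delta+mA. \tag{6}$$

By (3), (6) and (F2), the convex hull of the $W_j$ contains $\bar B(0,b-mA)$. Therefore the convex function

$$\lambda'\mapsto\Big|y-x-\sum_j\lambda_j'W_j\Big|^2$$

vanishes at some admissible choice of weights. In the weight factor, (F1) is the first-order condition for minimizing this function. Hence $\sum_j\lambda_jW_j=y-x$.

By (4) and (6), the image of $z_i$ under our map lies in $B$, so it equals $z_i$. Together with the preceding identity, this gives

$$z_i-z_{i-1}=\sum_j\lambda_jw_{ij}=s_iw_i\quad\text{with }s_i\ge0,\qquad i=1,\dots,m. \tag{7}$$

*Step 4: a collision.* Let $\theta_i$ be the fraction of the polygon's length that precedes the vertex $z_i$. We have $r_0>\theta_0=0$ and $r_m\le\theta_m=1$. The first index $i$ with $r_i\le\theta_i$ therefore satisfies

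$$\theta_{i-1}<r_{i-1}\le r_i\le\theta_i.$$

So the $i$-th edge has positive length and contains $u_{i-1}$ and $u_i$, in this order. By (7), $w_i\ne0$, and hence $u_{i-1}\ne u_i$. Thus $u_i-u_{i-1}$ is a positive multiple of $w_i$.

The increment $(1-t_i)|u_i-u_{i-1}|-t_i|w_i|$ would be positive if $t_i=0$ and negative if $t_i=1$. Both cases contradict (F1). So $0<t_i<1$ and the increment vanishes. Consequently

$$(1-t_i)(u_i-u_{i-1})=t_i\big(T_{t_i}(u_{i-1})-T_{t_i}(u_i)\big).$$

By (5), $\phi_{t_i}(u_i)=\phi_{t_i}(u_{i-1})$. This contradicts injectivity. ∎

The next lemma turns a statement about all paths into a pair of separating level sets.

**Lemma 8.** *Let $B$ be a closed ball, let $x,y\in B$, and let $g:B\to\mathbb R$ be continuous. Suppose that every path $\Gamma$ in $B$ from $x$ to $y$ has times $s\le t$ with $g(\Gamma(s))-g(\Gamma(t))\ge\beta$. Then for each $b\in(0,\beta)$ there is a continuous $h:B\to\mathbb R$ such that $h(x)<0$, $h(y)>1$, and*

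$$g(\xi)-g(\xi')\ge b\qquad\text{whenever }h(\xi)=0\text{ and }h(\xi')=1.$$

*Proof.* Put $\eta=(\beta-b)/6$. Identify $B$ with a simplex, and choose a piecewise linear $\tilde g$ with $|\tilde g-g|\le\eta$. Let $\pi:B\to\mathcal T$ be the quotient onto its Reeb tree (F3), and write $\tilde g=\hat g\circ\pi$. Let $J\subset\mathcal T$ be the arc from $\pi(x)$ to $\pi(y)$, which for now may be a point.

Cut $J$ into consecutive subarcs $J_1,\dots,J_N$, each with a connected open neighborhood $O_k$ on which $\hat g$ oscillates by at most $\eta$. If $J$ is a point, take $N=1$. The quotient map $\pi$ has connected fibers. So each $\pi^{-1}(O_k)$ is connected and open in $B$, hence path connected. There is therefore a path from $x$ to $y$ made of $N$ consecutive pieces, with the $k$-th piece in $\pi^{-1}(O_k)$.

Along this path, $\tilde g$ drops by at least $\beta-2\eta>\eta$. The drop must run from some piece $k$ to a later piece $k'$. In particular, $J$ is not a point. Choose interior points $e\in J_k$ and $e'\in J_{k'}$ that are not vertices of $\mathcal T$. Then $\hat g(e)-\hat g(e')\ge\beta-4\eta$.

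Let $P:\mathcal T\to J$ collapse each side branch to its point of attachment. Let $\chi:J\to\mathbb R$ be continuous and strictly increasing, with $\chi(e)=0$ and $\chi(e')=1$. Set $h=\chi\circ P\circ\pi$.

Then $h(x)<0$ and $h(y)>1$. Since $e$ and $e'$ are not vertices, $h^{-1}(0)=\pi^{-1}(e)$ and $h^{-1}(1)=\pi^{-1}(e')$. For $\xi$ and $\xi'$ in these sets, $g(\xi)-g(\xi')\ge\beta-6\eta=b$. ∎

**Proof of Theorem 1.** Write $\beta$ for the left side of (2), and let $\Delta=\operatorname{diam}T(B)$. We may assume $\beta>\varepsilon\Delta$. Fix $b'\in(\varepsilon\Delta,\beta)$.

Choose an $\varepsilon$-net $\ell_1,\dots,\ell_n$ of the unit sphere with $n\le(3/\varepsilon)^d$. The image under $T$ of a path in $B$ is a path in $T(B)$, so Lemma 8 applies to each function $\ell_j\cdot T$. It gives functions $h_j$ such that

$$\ell_j\cdot\big(T(\xi)-T(\xi')\big)\ge b'\qquad\text{whenever }h_j(\xi)=0,\ h_j(\xi')=1.$$

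Every unit vector is within $\varepsilon$ of some $\ell_j$. So (3) holds with $b=b'-\varepsilon\Delta$. Apply Lemma 7 and let $b'\uparrow\beta$ to obtain (2).

For a bounded straight map, take $A=0$ and let $\varepsilon\to0$ and $R\to\infty$. ∎

**Proof of Corollary 2.** Choose $p,q\in K$ and $b,\delta_0>0$ with $\beta_{K^{\delta_0}}(p,q)\ge2b$. Set

$$\delta=\min(\delta_0,b/2),\qquad\Delta_0=\operatorname{diam}K+2\delta,\qquad\varepsilon=\min\Big(1,\frac b{4\Delta_0}\Big),\qquad A_0=\frac b{16}\Big(\frac\varepsilon3\Big)^d.$$

Consider a flow with acceleration at most $A_0$. We claim that

$$|T(x)-p|<\delta\ \text{ and }\ |T(y)-q|<\delta\quad\Longrightarrow\quad T(B)\not\subset K^\delta,\quad\text{where }B=\bar B(x,|x-y|/\varepsilon). \tag{8}$$

Suppose instead that $T(B)\subset K^\delta$. A path in $T(B)$ from $T(x)$ to $T(y)$ extends by two segments to a path in $K^\delta$ from $p$ to $q$. This increases its drop by at most $2\delta\le b$. So $\beta_{T(B)}(T(x),T(y))\ge b$, and in particular $x\ne y$. But (2) bounds the same quantity by $2\varepsilon\Delta_0+b/4\le3b/4$. This proves (8).

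*Part 1.* Continuity of $T$ and full support of $\mu_0$ give $T(\mathbb R^d)\subset\operatorname{supp}\mu_1\subset K^\delta$. The open $\delta$-balls about $p$ and $q$ have positive $\mu_1$-mass, so they meet the range of $T$. This contradicts (8).

*Part 2.* For small $\sigma$, the target gives those two balls masses bounded below independently of $\sigma$. So points $x,y$ as in (8) exist in a ball independent of $\sigma$. Hence, for a fixed $R_0$, there is $w\in\bar B(0,R_0-1)$ with $T(w)\notin K^\delta$.

Let $L$ be the Lipschitz constant of $T$ on $\bar B(0,R_0)$, which we may assume finite. The ball of radius $r=\min(1,\delta/(2L))$ about $w$ is mapped outside $K^{\delta/2}$. Its Gaussian mass is at least $c_0r^d$, with $c_0$ independent of $\sigma$. By (F5),

$$c_0r^d\le2^{d/2}e^{-\delta^2/(16\sigma^2)}.$$

For small $\sigma$, this gives $L\ge e^{c/\sigma^2}$. ∎

**Proof of Theorem 3.** Corollary 2 gives $1\Rightarrow2$.

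*$2\Rightarrow3$.* Extend $\alpha^{-1}:K\to[0,1]$ to a continuous function $H:\mathbb R^d\to[0,1]$. Then

$$\omega(\delta):=\sup_{z\in K^\delta}|\alpha(H(z))-z|\to0\qquad\text{as }\delta\to0.$$

Along a path $\Gamma$ in $K^\delta$ from $\alpha(0)$ to $\alpha(1)$, the function $H$ takes any two values $s<t$ in this order. Hence

$$\operatorname{drop}_\ell(\alpha)\le\operatorname{drop}_\ell(\Gamma)+2\omega(\delta).$$

Since $K$ is not curled, $\inf_\ell\operatorname{drop}_\ell(\alpha)=0$. The infimum is attained because the sphere is compact.

*$3\Rightarrow1$.* Let $Q$ be the nondecreasing map sending $\gamma_1$ to $(\alpha^{-1})_\sharp\mu_1$. It is continuous, because the latter measure has support $[0,1]$. Put $T(x)=\alpha(Q(\ell\cdot x))$, so that $T_\sharp\gamma_d=\mu_1$. Put $\phi_t=(1-t)\mathrm{id}+tT$.

For $t<1$, the number $\ell\cdot\phi_t(x)$ is a strictly increasing function of $\ell\cdot x$. So $\phi_t(x)=\phi_t(y)$ forces $T(x)=T(y)$, and then $x=y$.

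*Two steps.* Let $d\ge4$ and let $\alpha$ be a smooth embedding. Its secant and tangent directions form a null subset of the sphere. Choose a unit vector $e$ parallel to none of them, and let $\pi$ be the orthogonal projection onto $e^\perp$. Then $\pi\alpha$ is a smooth embedding. So there is a smooth function $\psi$ on $e^\perp$ with $\psi(\pi\alpha(s))=e\cdot\alpha(s)-s$.

The shear $S(z)=z+\psi(\pi z)e$ is a straight diffeomorphism. The measure $(S^{-1})_\sharp\mu_1$ has as its support the arc $s\mapsto\pi\alpha(s)+se$, which is monotone in the direction $e$. By the previous paragraph, one straight map reaches this measure. Then apply $S$. ∎

**Proof of Theorem 4.** The implication $4\Rightarrow1$ is immediate, and Corollary 2 gives $1\Rightarrow2$.

*$2\Rightarrow3$.* Suppose that a counterclockwise arc $J$ from $p$ to $q$ has $\int_J\kappa<-\pi$. The complementary arc has total curvature greater than $3\pi$. Lengthen $J$ at both ends across points with $\kappa\le0$, and then slightly further. This arranges $p\ne q$ and $\kappa(p),\kappa(q)>0$, while keeping $\int_J\kappa<-\pi$.

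Since $\bar\Omega$ is not curled, there are $\delta_k\to0$, unit vectors $\ell_k\to\ell$, and paths $\Gamma_k$ in $\bar\Omega^{\delta_k}$ from $p$ to $q$ with $\operatorname{drop}_{\ell_k}(\Gamma_k)\le\delta_k$.

Let $\mathbf n$ be the outward unit normal. We have $\ell\ne\mathbf n(p)$. Otherwise $p$ is a strict local maximum of $z\mapsto\ell\cdot z$ on $\bar\Omega$, because $\kappa(p)>0$. Every $\Gamma_k$ crosses a small fixed circle about $p$, so the drops would be bounded away from zero. In the same way, $\ell\ne-\mathbf n(q)$. The vectors $e=\mathbf n(p)-\ell$ and $e'=\mathbf n(q)+\ell$ therefore satisfy

$$e\cdot\mathbf n(p)>0,\qquad e\cdot\ell<0,\qquad e'\cdot\mathbf n(q)>0,\qquad e'\cdot\ell>0.$$

The path

$$t\mapsto\Gamma_k(t)+\Big(\delta_kt+\max_{s\le t}\ell_k\cdot\big(\Gamma_k(s)-\Gamma_k(t)\big)\Big)\ell_k$$

is strictly increasing in the direction $\ell_k$. So is a fine inscribed polygon, which we may take within $3\delta_k$ of $\Gamma_k$. This polygon lies in $\Omega_k=\bar\Omega^{4\delta_k}$. For large $k$, $\partial\Omega_k$ is a smooth Jordan curve parallel to $\partial\Omega$.

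Prolong the polygon from its initial point in the direction $e$, and from its final point in the direction $e'$. Stop at the first points $p_k,q_k$ of $\partial\Omega_k$. Then $p_k\to p$ and $q_k\to q$.

For large $k$, the resulting polygon $P_k$ from $p_k$ to $q_k$ is still strictly increasing in the direction $\ell_k$. It is therefore simple, and its signed exterior angles sum to a number in $(-\pi,\pi)$.

Let $J_k$ be the counterclockwise arc of $\partial\Omega_k$ from $p_k$ to $q_k$. Following $J_k$ and then $P_k$ backwards traces a positively oriented Jordan curve. Its total turning is $2\pi$. The polygon and the two junctions each contribute at most $\pi$, so

$$2\pi\le\int_{J_k}\kappa\,ds+3\pi.$$

Letting $k\to\infty$ gives $\int_J\kappa\ge-\pi$, a contradiction.

*$3\Rightarrow4$.* We adapt the linear subordination chain of Bielecki and Lewandowski [BL62]. Let $f:\mathbb D\to\Omega$ be a Riemann map. It extends smoothly to $\bar{\mathbb D}$ with $f'\ne0$ [Pom92, Section 3.3].

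For $0<\theta<2\pi$, the function $\theta+\arg f'(e^{i\theta}z)-\arg f'(z)$ is harmonic in $z$. Its boundary values are total curvatures of boundary arcs, so they are at least $-\pi$. Its value at $0$ is $\theta$. By the strong minimum principle, it exceeds $-\pi$ throughout $\mathbb D$.

Take $g$ from (F4) and put $k(z)=zg'(z)$. Then

$$\operatorname{Re}\frac{zf'}k>0,\qquad\operatorname{Re}\frac{zk'}k>0. \tag{9}$$

Write $z=re^{i\vartheta}$ and $\lambda(r)=1/(1-r^2)$. For $t\in[0,1]$ define

$$F_t=(1-t)\lambda k+tf,\qquad P=(1-t)\lambda\,zk'+t\,zf'.$$

Then $\partial_\vartheta F_t=iP$ and $r\partial_rF_t=P+(1-t)r\lambda'k$. By (9), $\operatorname{Re}(\bar kP)>0$ for $z\ne0$. Hence

$$r^2\det\nabla F_t=|P|^2+(1-t)\,r\lambda'\operatorname{Re}(\bar kP)>0\qquad(z\ne0).$$

At $z=0$, the differential is multiplication by $(1-t)g'(0)+tf'(0)$. This is nonzero because $\operatorname{Re}(f'/g')>0$.

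By (9), $|k|$ increases along radii. Since $f$ is bounded, $|F_t|\to\infty$ as $r\to1$ whenever $t<1$. For such $t$, the map $F_t:\mathbb D\to\mathbb C$ is a proper local diffeomorphism, and hence a diffeomorphism.

Put $T=f\circ F_0^{-1}$. This is a real-analytic diffeomorphism of $\mathbb C$ onto $\Omega$. Moreover, $(1-t)\mathrm{id}+tT=F_t\circ F_0^{-1}$ is injective for every $t$. ∎

**Proof of Theorem 5.**

*The target.* Fix a smooth function $\psi$ supported in $[0,4]$, with $\psi(1)=\psi(3)=1$ and $\psi(2)=2$. Fix a smooth function $\chi$ supported in $[0,2]$, with $\chi(1)=2$. Let $k(i)=2+(i\bmod(d-1))$, and define two shears

$$G_1(z)=z+\sum_{i\in\mathbb Z}\psi(z_1-4i)\,e_{k(i)},\qquad G_2(z)=z+\Big(\sum_{k=2}^d\chi(z_k)\Big)e_1.$$

Both preserve volume. The maps $G_1^{\pm1}$ have Lipschitz constants $O(1)$, and the maps $G_2^{\pm1}$ have Lipschitz constants $O(\sqrt d)$. So $G=G_2\circ G_1$ and its inverse are $C_1\sqrt d$-Lipschitz, for an absolute constant $C_1\ge1$. Set

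$$n=4(d-1),\qquad N=700d^2,\qquad M=(n+1)N,\qquad E=\operatorname{diag}(M,\sigma,\dots,\sigma).$$

Let $\mu=(G\circ E)_\sharp\gamma_d$. Its density is a Gaussian density composed with $G^{-1}$. It is therefore smooth and positive, with one critical point.

*Part 1.* Take $T^{(1)}=G_1\circ E$ and $T^{(2)}=G_2$. Each is triangular in a suitable order of the coordinates, with positive constant diagonal. The same holds for its convex combinations with the identity, so both maps are straight. The Lipschitz bounds follow from $M=O(d^3)$ and $\sqrt d\le1/\sigma$.

*The central curve.* Let $\alpha(u)=G(ue_1)$. Between consecutive integers from $4i$ to $4i+4$, its increments are

$$3e_1+e_k,\qquad-e_1+e_k,\qquad3e_1-e_k,\qquad-e_1-e_k,\qquad\text{where }k=k(i).$$

Any $n$ consecutive increments include these four vectors for every $k\ge2$. Their convex hull contains $\pm e_1,\dots,\pm e_d$, and hence $\bar B(0,d^{-1/2})$. So for every integer $i_0$ and every unit vector $\ell$,

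$$\max_{1\le j\le n}\ \ell\cdot\big(\alpha(i_0+j-1)-\alpha(i_0+j)\big)\ge d^{-1/2}. \tag{10}$$

*Part 2.* Let $\phi$ carry $\gamma_d$ to $\mu$, with acceleration at most $A=d^{-3/2}/128$ on $D$. Write $G^{-1}\circ T=(U,V)$, with values in $\mathbb R\times\mathbb R^{d-1}$. Under $\gamma_d$, we have $U\sim\mathcal N(0,M^2)$ and $V\sim\mathcal N(0,\sigma^2I)$.

The events $\{U<0\}$ and $\{U>M\}$ each have probability greater than $1/9$. By Markov's inequality, both meet $\bar B(0,3\sqrt d)$. Join two such points by a segment and cut it into $N$ equal pieces. On one piece, with endpoints $x$ and $y$,

$$U(y)-U(x)>n+1,\qquad|x-y|\le6\sqrt d/N.$$

Choose an integer $i_0$ with $U(x)<i_0$ and $U(y)>i_0+n$.

Let $\delta=1/(4C_1d)$ and $B=\bar B(x,1/2)$. We claim that $|V(w)|>\delta$ for some $w\in B$. Otherwise, on $B$,

$$|T-\alpha(U)|\le C_1\sqrt d\,\delta=\frac1{4\sqrt d}.$$

Apply Lemma 7 with $h_j=U-(i_0+j-1)$. By (10), condition (3) holds with $b=1/(2\sqrt d)$. Also $\Delta\le\sqrt{10}\,n+1\le14d$. The lemma gives

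$$\frac1{2\sqrt d}\le16dA+14d\cdot\frac{12\sqrt d}N<\frac1{8\sqrt d}+\frac1{4\sqrt d},$$

which is false. This proves the claim.

Let $L=\max(1,\operatorname{Lip}(T|_D))$, which we may assume finite. Let $r=\delta/(2C_1\sqrt d\,L)\le1/2$. Then $\bar B(w,r)\subset D$, and $|V|>\delta/2$ on this ball. The ball contains a cube of side $2r/\sqrt d$, and the Gaussian density on $D$ is at least $(2\pi)^{-d/2}e^{-8d}$. By (F5),

$$\Big(\frac{2r}{\sqrt d}\Big)^d(2\pi)^{-d/2}e^{-8d}\le2^{d/2}\exp\Big(-\frac{\delta^2}{16\sigma^2}\Big).$$

Taking $d$-th roots gives $L\ge c_1d^{-2}\exp\big(c_1/(d^3\sigma^2)\big)$, for an absolute $c_1>0$. If $\sigma\le cd^{-2}$, then $1/(d^3\sigma^2)\ge d/c^2$. For $c$ small enough, half of the exponent absorbs the prefactor, and part 2 follows. ∎

**Proof of Proposition 6.** Let $\mathbf 1=(1,\dots,1)$. Let $\alpha:[0,1]\to\mathbb R^d$ be the constant-speed polygon that starts at $0$ and has successive increments

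$$\mathbf 1,\quad2e_1,\ \dots,\ 2e_d,\quad-\mathbf 1.$$

It is injective and has length at most $4d$. Its part from $\mathbf 1$ to the endpoint $2\cdot\mathbf 1$ lies in $[1,3]^d$ and is monotone in no direction.

For $s\in\{\pm1\}^d$, let $\alpha_s=\operatorname{diag}(s)\alpha$. These arcs meet only at $0$, so their union $K$ is a tree with tips $2s$. Define

$$g(x)=\alpha_{\operatorname{sign}(x)}\Big(\min\big\{1,\ d\min_i|x_i|\big\}\Big),$$

with $g=0$ on the coordinate hyperplanes. This map is $4d^2$-Lipschitz. The tips have equal masses under $g_\sharp\gamma_d$. By a union bound, their total mass is at least $1-2/\sqrt{2\pi}>1/5$.

Consider a straight map as in the statement. By continuity it takes values in $K\times\{0\}$, so we may write it as $(x,z)\mapsto(S_z(x),0)$. Each $S_z:\mathbb R^d\to K$ is a bounded straight map.

Every path in $K$ from $s$ to $2s$ visits the intermediate vertices of $\alpha_s$ in order. Hence $\beta_K(s,2s)>0$. By Theorem 1, the range of $S_z$ cannot contain both $s$ and $2s$. This range is connected. So if it contains the tip $2s$, it lies in the cube $\operatorname{diag}(s)[1,3]^d$.

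The event $|z|>4\sqrt j$ has probability at most $1/16$. Hence at least $2^{d-1}$ tips $2s$ are attained by a map $S_{z_s}$ with $|z_s|\le4\sqrt j$. The points $S_{z_s}(0)$ lie in different cubes, so they are at mutual distance at least $2$. The points $z_s$ are therefore $(2/L)$-separated. Comparing volumes in $\mathbb R^j$ gives $2^{d-1}\le(1+4\sqrt j\,L)^j$. ∎
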